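\documentclass[runningheads,10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Delaying Over-Smoothing for $\exp(m^{\Omega(1)})$ Layers via Aggregation over Spheres on Weighted Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Delaying Over-Smoothing via Aggregation over Spheres}
\institute{}
\maketitle

\begin{abstract}
Aggregation over compact manifolds (ACM) counters over-smoothing in graph neural networks by projecting each averaged feature back onto a sphere. On connected undirected graphs, with features of dimension $n\ge3$, every fixed point other than a consensus is linearly unstable. This suggests that the projection can gain little depth. We prove that on suitable graphs the gain is enormous. For every fixed $n\ge 3$ and infinitely many $m$, we construct a weighted undirected graph with $m$ nodes on which Euclidean aggregation contracts the features by a constant factor in each layer. On the same graph, ACM started from independent uniform features keeps two classes of nodes apart for $\exp(m^{1/64})$ layers, with probability bounded below independently of $m$. The features move through unstable states in an order that contracts every unstable direction in turn. The nonzero weights differ by a factor of at most $m^2$, but they are finely tuned. We do not treat unweighted graphs.
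\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) compute node features by repeated averaging over neighbourhoods. In a deep network the averaging erases the differences between nodes, an effect called over-smoothing~\cite{li}. Zhou et al.~\cite{acm} proposed aggregation over compact manifolds (ACM) as a remedy: after each average, project the result onto a sphere or an ellipsoid. They showed that ACM is not a \emph{contracted} aggregation, so that their criterion for over-smoothing does not apply to it. In their experiments it stays accurate at large depth. How much depth ACM can gain was left open.

Known results point to a small gain. On an undirected graph with features in $\R^n$, $n\ge3$, no fixed point other than a consensus is stable~\cite{mtg,ts}. The features could linger near such a point, but for $T$ layers of delay the unstable components must be exponentially small in $T$. Random initial features are very unlikely to have this property.

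We show that ACM can produce this precision by itself. On our graphs the unstable components split into $n$ sectors, one for each coordinate axis. When the features are close to the $a$-th axis, sector $a$ contracts strongly and the other sectors expand moderately. We shape the energy landscape so that the features descend a long spiral which visits all the axes again and again. Each turn contracts every sector, and this pays for a slightly longer next turn.

The contributions of this paper are the following.
\begin{itemize}
\item For every fixed $n\ge3$ we construct weighted undirected graphs on which Euclidean aggregation over-smooths at a constant rate, while ACM avoids over-smoothing for $\exp(m^{1/64})$ layers. This holds with constant probability over uniformly random initial features (Theorem~\ref{thm:main}).
\item We identify the mechanism: a continuous family of unstable fixed points whose unstable sectors can be contracted one at a time (Section~\ref{sec:core}).
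\item We show that nonnegative symmetric weights can realize a spiral energy landscape to exponential accuracy with polynomially many nodes (Sections~\ref{sec:cloud} and~\ref{sec:graph}).
\end{itemize}
The result concerns specially built graphs, exact arithmetic, and aggregation without feature transformations. It makes no prediction for benchmark graphs.

\section{Related Work}

\textbf{Over-smoothing in GNNs} Linear aggregation loses information at a rate set by the spectral gap, and this extends to networks with suitably bounded transformations~\cite{li,oono}. For attention with normalization, Wu et al.~\cite{wu} proved exponential collapse when the value matrices are orthogonal and the initial features are linearly independent. They also gave non-collapsing examples with non-orthogonal value matrices. Our layers have no such matrices, and the number of nodes is much larger than the dimension.

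\noindent\textbf{Consensus on spheres} For $n\ge3$, Markdahl et al.~\cite{mtg} proved almost global consensus on connected undirected graphs in continuous time; see also~\cite{mb}. Thunberg and Sidorenko~\cite{ts} proved it for the ACM iteration with symmetric and sufficiently diagonally dominant weights. These theorems do not bound the time to consensus. With non-symmetric weights, attracting rotations exist for $n=2,3$~\cite{st}. We know of no earlier superpolynomial lower bound for symmetric weights of polynomial range and random initial features in dimension $n\ge3$.

\noindent\textbf{Slow gradient dynamics} Du et al.~\cite{du} built a function on which gradient descent needs exponential time to pass a chain of saddles. Exponential transients also occur in symmetric Hopfield networks~\cite{so}, and self-attention has long-lived clusters at low temperature~\cite{gkpr}. We borrow three ideas. The first is the smooth gradient flow that spirals towards a circle~\cite{pdm,ama}. The second is the balance of expansion and contraction along heteroclinic cycles with reflection symmetry~\cite{km}. The third is the frozen-time analysis of slowly varying systems~\cite{desoer}. The difficulty here is that the objective cannot be chosen freely: it must come from a graph with nonnegative weights.

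\section{Preliminaries}

\textbf{Aggregation over the Sphere} A weighted undirected graph is a symmetric nonnegative $m\times m$ matrix $\W$. Let $\mathbf D$ be the diagonal matrix of its row sums. \emph{Euclidean aggregation} is the map $\mathbf H\mapsto\mathbf D^{-1}\W\mathbf H$. Let $\Sp$ be the unit sphere of $\R^n$, with standard basis $\be_1,\dots,\be_n$, and put $\Pi(x)=x/|x|$. An \emph{ACM layer} follows Euclidean aggregation by projection:
\begin{equation}\label{eq:acm}
x_u^{(k+1)}=\Pi\Big(\sum_v\W_{uv}\,x_v^{(k)}\Big).
\end{equation}
We call the sum the \emph{input} of $u$. If it vanishes, the new feature may be any unit vector; our results hold for every such choice. The ellipsoids of~\cite{acm} reduce to $\Sp$ by a linear change of variables.

\noindent\textbf{Instability of Fixed Points} We recall the computation of~\cite{mtg,ts}. At a fixed point with nonzero inputs, let $\mathbf R$ be the diagonal matrix of input lengths, $c_{uv}=\langle x_u,x_v\rangle$, and $V^a_u=\be_a-\langle\be_a,x_u\rangle x_u$. Then
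\[
\sum_a\langle V^a,(\W-\mathbf R)V^a\rangle=\sum_{u,v}\W_{uv}(1-c_{uv})(n-2-c_{uv}).
\]
For $n\ge3$ and a connected graph this is positive except at a consensus. So the Jacobian has an eigenvalue greater than one.

\noindent\textbf{Gevrey Functions} Let $\mathcal G$ be the class of smooth functions whose derivatives of order $j$ are bounded by $C^{j+1}(j!)^7$ for some $C$. It is closed under products and analytic changes of variables, and it contains cutoff functions. The Fourier coefficients of a periodic function in $\mathcal G$ are $O(\exp(-c|\omega|^{1/7}))$, with constants that depend only on $C$ and the period~\cite{rodino}.

\section{Delayed Over-Smoothing}

Section~\ref{sec:main} states the main result. Section~\ref{sec:lift} introduces the symmetry of our graphs, Section~\ref{sec:core} the subgraph that contracts unstable directions, and Section~\ref{sec:cloud} the nodes that shape the landscape. The proofs are in Appendix~\ref{app}.

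\subsection{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $n\ge3$ there are $p,\mu>0$ such that, for infinitely many $m$, there is a connected weighted undirected graph with $m$ nodes, divided into two classes of equal size, with the following properties.
\begin{enumerate}
\item Any two nonzero weights differ by a factor of at most $m^2$. Each layer of Euclidean aggregation multiplies the diameter of the set of features by at most $1-\mu$.
\item Let the initial features be independent and uniform on $\Sp$. With probability at least $p$, the ACM features satisfy, for all $1\le k\le\exp(m^{1/64})$,
\[
\Big|\frac1m\sum_u x_u^{(k)}\Big|\le\frac1{10},
\]
and a linear classifier applied to layer $k$ assigns at least $90\%$ of the nodes to the right class.
\item The probability in 2 is $1-o(1)$ as $m\to\infty$, conditionally on the initial features of a bounded number of specified nodes lying in specified caps of fixed radius.
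\end{enumerate}
\end{theorem}

\noindent At a consensus the mean feature has length one, so statement 2 excludes over-smoothing in a strong sense. In particular, no bound that is polynomial in the number of nodes, the weight ratio and the inverse spectral gap can hold for the expected over-smoothing depth of ACM. We have not optimized the exponent $1/64$.

\subsection{Graphs with reflection symmetry}\label{sec:lift}

Let $\Gamma=\{\pm1\}^n$ act on $\R^n$ coordinatewise.

\begin{definition}[Lift]
Let $A^0,\dots,A^n$ be symmetric matrices indexed by a finite set of \emph{types}, with $A^0_{ij}\ge\sum_{a\ge1}|A^a_{ij}|$. Their \emph{lift} has nodes $(i,\sigma)$, $\sigma\in\Gamma$, and weights
\[
\W_{(i,\sigma),(j,\sigma')}=2^{-n}\Big(A^0_{ij}+\sum_{a=1}^n\sigma_a\sigma'_aA^a_{ij}\Big).
\]
\end{definition}

\noindent The layer \eqref{eq:acm} commutes with rotations and with the action $(gx)_{i,\sigma}=g\,x_{i,g\sigma}$ of $\Gamma$. The embeddings fixed by $\Gamma$ are $x_{i,\sigma}=\sigma z_i$. We call them \emph{symmetric}. For such an embedding the input of $(i,\sigma)$ is
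\begin{equation}\label{eq:sym}
\sigma\Big(\sum_jA^a_{ij}z_{ja}\Big)_{a=1,\dots,n}.
\end{equation}
Thus $A^0$ drops out, and each coordinate sees its own signed matrix.

For $T\subseteq\{1,\dots,n\}$, the \emph{sector} $T$ is the space of perturbations on which $g$ acts as $\prod_{a\in T}g_a$. The Jacobian at a symmetric embedding preserves every sector.

\subsection{Contracting one sector at a time}\label{sec:core}

\begin{definition}[Core]\label{def:core}
Take types $i=0,\dots,J-1$ and vectors $t_b\in[0.9,1]^J$ with $t_{0b}=1$, for $b=2,\dots,n$. The \emph{core} is the lift of
\[
A^0=\mathbf I+\frac{2n}J\mathbf 1\mathbf 1^\top,\qquad A^1=\mathbf I,\qquad A^b=\frac{t_bt_b^\top}{|t_b|^2}.
\]
Its \emph{valley} consists of the symmetric embeddings
\[
z_{ib}=t_{ib}q_b\quad(b\ge2),\qquad z_{i1}=\Big(1-\sum_{b\ge2}t_{ib}^2q_b^2\Big)^{1/2},
\]
where $q=(q_2,\dots,q_n)$ has positive entries and $|q|<1$.
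\end{definition}

\noindent All weights of the core are positive. By \eqref{eq:sym}, the input of a symmetric embedding is $z-\nabla E_0(z)$, where $E_0(z)=\frac12\sum_{b\ge2}\operatorname{dist}(z_{\cdot b},\R t_b)^2$. So every point of the valley is a fixed point.

\begin{proposition}\label{prop:core}
At a point $z$ of the valley, the Jacobian of the ACM layer on the core has the following properties.
\begin{enumerate}
\item On sector $\{a\}$ its spectral radius is at most $(2n+1)\max_i(1-z_{ia}^2)$.
\item On sector $\{a,b\}$ it has the simple eigenvalue $1$, which belongs to the rotation of the $(a,b)$-plane. The other eigenvalues lie in $[0,1)$.
\item It vanishes on the sectors $T$ with $|T|\ge3$.
\end{enumerate}
\end{proposition}

\noindent The contraction of sector $\{a\}$ near $\be_a$ can be made arbitrarily strong, while its expansion elsewhere is bounded. Fix
\[
\phi=\frac{10^{-4}}n,\qquad\lambda_1=2n+2,\qquad\lambda_0=(4n+3)\delta,
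\]
with $\delta>0$ so small that $\lambda_0^{\phi}\lambda_1\le\frac12$. We will steer the core along the following curve.

\begin{lemma}[Track]\label{lem:track}
There are a smooth closed curve $c:\R/2\pi\mathbb Z\to\Sp$ with positive coordinates and disjoint intervals $I_a=[\theta_a,\theta_a']\subset(0,2\pi)$, $1\le a\le n$, such that $\gamma=(c_2,c_3)$ is a real-analytic embedding and
\[
1-c_a^2<\delta\ \text{ on }I_a,\qquad
\frac{|c(\theta_a')-c(\theta_a)|^2}{|I_a|}\ge\frac1{2n}\int_0^{2\pi}|c'|^2 .
\]
\end{lemma}

\subsection{Constructing a prescribed landscape}\label{sec:cloud}

A node with input proportional to $(0,y)-\zeta\in\R^3$ exerts a force proportional to the gradient of $|(0,y)-\zeta|$. Many such nodes together can produce any small Gevrey potential in $y$, on top of a fixed background. Let $\mathbb D$ be the closed unit disc in $\R^2$.

\begin{lemma}[Cloud]\label{lem:cloud}
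There are absolute constants $\eta_0,C_0>0$ and a function $\Psi_0$, real-analytic near $\mathbb D$, with the following property. Let $F\in\mathcal G$ be supported in $\mathbb D$, with $\|F\|_{C^8}\le\eta_0$. For all large even $K$ there are a finite set $\cZ\subset[-2,2]^3$ and masses $\nu_\zeta>0$ such that:
\begin{enumerate}
\item The function $\Psi(y)=\sum_\zeta\nu_\zeta|(0,y)-\zeta|$ satisfies $|\nabla(\Psi-\Psi_0-F)|\le e^{-K}$ on $\mathbb D$.
\item The point $\zeta_*=(2,0,0)$ belongs to $\cZ$ and has mass $300$. There are between $K^{63}$ and $64K^{63}$ other points. Their masses lie in $[K^{-66}/2,\,2K^{-60}]$ and sum to at most $128$.
\item For $y\in\mathbb D$ we have $\sum_\zeta(\nu_\zeta+|\cZ|^{-1})\,|(0,y)-\zeta|^{-2}\le C_0$. No point has $\zeta_1=0$, and the fraction of points with $|\zeta_1|\le x$ is at most $x+o(1)$ as $K\to\infty$.
\end{enumerate}
\end{lemma}

\section{Aggregation along a Spiral}\label{sec:graph}

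We now assemble the graph and describe its symmetric dynamics. The parameters are chosen in this order: the track; a large number $\kappa$; the core, with coefficients $\beta_i$ and $\alpha$; a small $\eps$ and the function $F$; the starting point; and finally $K\to\infty$. Only the cloud depends on $K$.

\noindent\textbf{The Graph} The types are those of the core, three \emph{frame} types $o_1,o_2,o_3$, and the \emph{cloud} types $\zeta\in\cZ$. On the core we use Definition~\ref{def:core}, with $A^1$ replaced by $\mathbf I+\eps B$. Here $B$ is the symmetric matrix with $\frac12\xi^\top B\xi=\sum_i\beta_i\xi_0\xi_i$. The other nonzero entries are, for $a=1,2,3$ and up to transposition,
\begin{equation}\label{eq:weights}
\begin{aligned}
A^a_{o_a,0}&=\eps\kappa,&A^0_{o_a,0}&=2\eps\kappa,\\
A^2_{\zeta,0}=A^3_{\zeta,0}&=\eps\nu_\zeta,&A^0_{\zeta,0}&=3\eps\nu_\zeta,\\
A^a_{\zeta,o_a}&=-\eps\nu_\zeta\zeta_a,\qquad&A^0_{\zeta,o_a}&=3\eps\nu_\zeta .
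\end{aligned}
\end{equation}
For small $\eps$ the lift has nonnegative weights. Frame and cloud nodes have no self-loops.

\noindent\textbf{The Energy} Consider a symmetric embedding with $z_{o_a}=\be_a$ and the core near the track. Write $y=(z_{02},z_{03})$. By \eqref{eq:sym}, the input of $o_a$ is a positive multiple of $\be_a$ when $\kappa$ is large, so the frame does not move. The type $\zeta$ moves to $\Pi((0,y)-\zeta)\in\R^3\subseteq\R^n$. One layer later, the cloud adds $\eps\nabla\Psi(y)$ to coordinates $2$ and $3$ of the input of type $0$. Put
\[
\cE(z)=E_0(z)-\eps\Big[\sum_i\beta_iz_{01}z_{i1}+\kappa(z_{01}+z_{02}+z_{03})+\Psi_0(y)+F(y)\Big].
\]
Writing $z^k\in\Sp^J$ for the core at layer $k$, we obtain
\begin{equation}\label{eq:descent}
z^{k+1}=\Pi\big(z^k-\nabla\cE(z^k)+r^k\big),
\end{equation}
where $\Pi$ acts on each type and $r^k=\eps\big(\nabla\Psi(y^{k-1})-\nabla(\Psi_0+F)(y^k)\big)$.

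\noindent\textbf{The Spiral} Near $\gamma$, write $y=\gamma(\theta)+\rho N(\theta)$ with $N$ the unit normal. Let
\[
\ell(s)=e^{-\sqrt s},\qquad w(s)=e^{-s^{1/3}} .
\]
For $\rho\le0$ put $f=0$. For small $\rho>0$ put $\tau=1/\rho$ and
\[
f=w(\tau)\big(1-\cos(\theta-\tau)\big)+\ell\big(\tau+\sin(\theta-\tau)\big).
\]
The first term digs a groove along the spiral $\theta=\tau$. The second tilts its floor.

\begin{proposition}\label{prop:land}
Given the track and $\kappa$, there are a core, coefficients $\beta_i$ and $\alpha>0$ such that the following holds for all small $\eps$. There are a function $F$ as in Lemma~\ref{lem:cloud} and a smooth map $Z$ from a neighbourhood of $\gamma$ to $\Sp^J$, with $y(Z(y))=y$, such that:
\begin{enumerate}
\item Near the curve $\Lambda=Z\circ\gamma$ we have $\cE=\cE_1+\eps\alpha f(y)$ on $\Sp^J$. The smooth function $\cE_1$ vanishes at $Z(y)$ and has a nondegenerate minimum there on each fibre $\{y=\mathrm{const}\}$.
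\item As $\eps\to0$, $\Lambda$ converges in $C^1$ to a curve $\Lambda^0$ in the valley. Both curves satisfy, for all $i$ and $a$, the bound $\Lambda_{0a}\ge\frac12c_a$ and
\[
1-\Lambda_{ia}^2<2\delta\ \text{ on }I_a,\qquad
\frac{|\Lambda(\theta_a')-\Lambda(\theta_a)|^2}{|I_a|}\ge\frac{\Theta}{4n},\qquad\Theta=\int_0^{2\pi}|\Lambda'|^2 .
\]
\end{enumerate}
\end{proposition}

\noindent Along the groove we use coordinates $(s,\psi,\xi)$. Here $s\in\R$ is the lift of $\theta$ for which $\psi=s-1/\rho$ lies in $[-1,1]$, and $\xi$ is a coordinate on the fibre, centred at $Z(y)$. Put
\[
v_j=\eps\alpha|\ell'(2\pi j)|,\qquad N_j^*=50\,\Theta/v_j .
\]

\begin{proposition}\label{prop:slow}
Fix a small $\eps$ and let $j_0$ be large. Let $z^0$ be sufficiently close to the point $(2\pi j_0-1,0,0)$, and put $z^{-1}=z^0$. Suppose that \eqref{eq:descent} holds with
\begin{equation}\label{eq:noise}
|r^k|\le\tfrac1{100}|z^k-z^{k-1}|+\ell(s_k)^2,
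\end{equation}
where $s_k$ is the $s$-coordinate of $z^k$. For as long as \eqref{eq:noise} holds, $z^k$ stays in the groove, $z^k=\Lambda(s_k)+o(1)$ and $z^{k+1}-z^k=o(1)$, where $o(1)$ refers to $j_0\to\infty$.

Moreover, after at most $N^*_{j_0-1}$ initial layers, the layers split into consecutive \emph{turns} $j=j_0,j_0+1,\dots$, with $s_k=2\pi j+O(1)$ in turn $j$. Turn $j$ has at most $N_j^*$ layers. For each $a$, a completed turn contains at least $\phi N_j^*$ consecutive layers with $s_k$ within $o(1)$ of $2\pi j+I_a$.
\end{proposition}

\noindent The lengths $N_j^*$ grow like $e^{\sqrt{2\pi j}}$, up to a factor $\sqrt j$, while $N^*_{j+1}/N_j^*\to1$. The first fact gives the long delay. The second lets the contraction gained in one turn protect the next.

\section{Conclusion}

We proved that on suitable weighted undirected graphs, ACM postpones over-smoothing from a constant number of layers to $\exp(m^{1/64})$ layers. This holds in every dimension $n\ge3$, with constant probability over random initial features. Instability of all non-consensus fixed points therefore does not imply fast over-smoothing.

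We do not know whether such a delay occurs on unweighted graphs, with diagonally dominant weights, or with probability tending to one from uniform features. We also prove no upper bound on the delay.

\begin{thebibliography}{99}
\bibitem{ama} Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16(2) (2005)
\bibitem{desoer} Desoer, C.A.: Slowly varying discrete system $x_{i+1}=A_ix_i$. Electronics Letters 6 (1970)
\bibitem{du} Du, S.S., Jin, C., Lee, J.D., Jordan, M.I., P\'oczos, B., Singh, A.: Gradient descent can take exponential time to escape saddle points. In: NeurIPS (2017)
\bibitem{gkpr} Geshkovski, B., Koubbi, H., Polyanskiy, Y., Rigollet, P.: Dynamic metastability in the self-attention model. arXiv:2410.06833 (2024)
\bibitem{km} Krupa, M., Melbourne, I.: Asymptotic stability of heteroclinic cycles in systems with symmetry. Ergodic Theory Dynam. Systems 15 (1995)
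\bibitem{li} Li, Q., Han, Z., Wu, X.-M.: Deeper insights into graph convolutional networks for semi-supervised learning. In: AAAI (2018)
\bibitem{mtg} Markdahl, J., Thunberg, J., Gon\c calves, J.: Almost global consensus on the $n$-sphere. IEEE Trans. Automat. Control 63(6) (2018)
\bibitem{mb} McRae, A.D., Boumal, N.: Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. SIAM J. Optim. 34(2) (2024)
\bibitem{oono} Oono, K., Suzuki, T.: Graph neural networks exponentially lose expressive power for node classification. In: ICLR (2020)
\bibitem{pdm} Palis, J., de Melo, W.: Geometric Theory of Dynamical Systems. Springer (1982)
\bibitem{rodino} Rodino, L.: Linear Partial Differential Operators in Gevrey Spaces. World Scientific (1993)
\bibitem{st} Sidorenko, G., Thunberg, J.: Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341 (2026)
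\bibitem{so} \v S\'ima, J., Orponen, P.: Exponential transients in continuous-time Liapunov systems. Theoret. Comput. Sci. 306 (2003)
\bibitem{szego} Szeg\H o, G.: Orthogonal Polynomials, 4th edn. AMS (1975)
\bibitem{ts} Thunberg, J., Sidorenko, G.: Projection-based discrete-time consensus on the unit sphere. arXiv:2601.11439 (2026)
\bibitem{wu} Wu, X., Ajorlou, A., Wang, Y., Jegelka, S., Jadbabaie, A.: On the role of attention masks and LayerNorm in transformers. In: NeurIPS (2024)
\bibitem{acm} Zhou, D., Yang, H., Xiong, B., Ma, Y., Kharlamov, E.: Alleviating over-smoothing via aggregation over compact manifolds. arXiv:2407.19231 (2024)
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Constants $C,c>0$ may change from line to line. They never depend on $K$ or on the layer.

\subsection{Proof of Proposition \ref{prop:core}}

On the valley every input equals the current feature. So the Jacobian is $\mathbf P\W$, where $\mathbf P$ projects each node's perturbation onto its tangent space.

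The operator $\W$ acts as $A^0$ on perturbations that are constant in $\sigma$, and as $A^a$ on those proportional to $\sigma_a$. It annihilates all other monomials in $\sigma$. The perturbation $(\prod_{b\in S}\sigma_b)\be_a$ lies in sector $S\triangle\{a\}$. This proves 3.

In sector $\{a\}$, the range of $\W$ consists of perturbations $\xi_i\be_a$. The average over $\sigma$ of the projection of $\be_a$ at $\sigma z_i$ is $(1-z_{ia}^2)\be_a$. So the nonzero eigenvalues are those of $A^0\operatorname{diag}(1-z_{ia}^2)$. Since $\|A^0\|=2n+1$, this proves 1.

In sector $\{a,b\}$, $\W$ is an orthogonal projection. Hence the eigenvalues of $\mathbf P\W$ lie in $[0,1]$, and the multiplicity of $1$ is the dimension of the intersection of the two ranges. An element of the range of $\W$ has the form $\sigma_a\xi_i\be_b+\sigma_b\xi_i'\be_a$, with $\xi'$ in the range of $A^b$. We may assume $b\ge2$, so $\xi'=hz_{\cdot b}$ for a scalar $h$. Tangency means $\xi_iz_{ib}+\xi_i'z_{ia}=0$, which forces $\xi=-hz_{\cdot a}$. This is the infinitesimal rotation, and 2 follows. \qed

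\subsection{Proof of Lemma \ref{lem:track}}

Take a smooth simple closed curve $(c_2,c_3)$ in the open quarter disc that passes close to $(0,0)$, $(1,0)$ and $(0,1)$. Near $(0,0)$ choose disjoint subarcs for the indices $1,4,\dots,n$. For $a\ge4$, let $c_a$ be positive and tiny, except on its own subarc, where it rises close to $1$. This can be done with $\sum_{b\ge2}c_b^2<1$, and $c_1>0$ is then determined.

For each $a$ choose an arc on which $1-c_a^2<\delta$. Give these arcs a common length $l$, so small that each chord has length at least $0.9\,l$. Traverse each of them at constant speed in a parameter interval of length $\omega$, and the rest of the curve at constant speed. As $\omega\to0$, we have $\int|c'|^2=nl^2/\omega+O(1)$, so the second inequality holds strictly.

The strict inequalities survive smoothing the parametrization. They also survive replacing $(c_2,c_3)$ by a $C^1$-close trigonometric polynomial and recomputing $c_1$. \qed

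\subsection{Proof of Lemma \ref{lem:cloud}}

\emph{The background.} Let $\Omega=[-2,2]^3$, $h=K^{-9}$ and $\Omega_h=[-h,h]\times[-\frac32,\frac32]^2$. Put
\[
\Psi_0(y)=300\,|(0,y)-\zeta_*|+\int_\Omega|(0,y)-\zeta|\,d\zeta,\qquad
\Psi_h(y)=\int_{\Omega_h}|(0,y)-\zeta|\,d\zeta .
\]
A $y$-derivative of either integral is an integral over two side faces of the box. These faces are at distance at least $\frac14$ from $\{0\}\times[-\frac54,\frac54]^2$. So $\Psi_0$ and $\Psi_h$ are holomorphic on a fixed complex neighbourhood of $[-\frac54,\frac54]^2$, and $\Psi_h=O(h)$ there.

Let $\chi_0\in\mathcal G$ be supported in this square and equal to $1$ on $\mathbb D$. The function $F+\chi_0\Psi_h$ lies in $\mathcal G$ uniformly in $K$, and its $C^8$-norm is at most $2\eta_0$ for large $K$. Expand it in a $2\pi$-periodic Fourier series with coefficients $\hat F_\omega$. The terms with $|\omega|>K^8$ contribute at most $e^{-K}/2$ to the gradient.

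\emph{A positive density.} Let $\chi_1$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Let $\chi_2$ be smooth, equal to $1$ near $[-\frac32,\frac32]^2$ and supported in $(-2,2)^2$. For $\zeta=(\zeta_1,\zeta')$ define
\[
G(\zeta)=\chi_2(\zeta')\sum_{|\omega|\le K^8}\hat F_\omega\,e^{i\omega\cdot\zeta'}\cosh(|\omega|\zeta_1)\,\chi_1\big((1+|\omega|)\zeta_1\big).
\]
This function is real, supported in $\Omega$ and harmonic on $\Omega_h$. Also
\[
\|G\|_{C^5}\le C\sum_\omega|\hat F_\omega|(1+|\omega|)^5\le C\eta_0 .
\]
For small $\eta_0$, the function $\vartheta=1-\nabla^4G/(8\pi)$ is therefore $1$-Lipschitz, with values in $[\frac34,\frac54]$. In $\R^3$, the function $-|x|/(8\pi)$ is a fundamental solution of $\nabla^4$. Hence
\[
300\,|(0,y)-\zeta_*|+\int_{\Omega\setminus\Omega_h}\vartheta(\zeta)\,|(0,y)-\zeta|\,d\zeta=\Psi_0(y)-\Psi_h(y)+G(0,y).
\]
On $\mathbb D$, the gradient of the right side is within $e^{-K}/2$ of $\nabla(\Psi_0+F)$.

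\emph{Quadrature.} Tile $\Omega\setminus\Omega_h$ by grid cubes of side $K^{-20}$. On each cube, let $\tilde\vartheta$ be the $L^2$-projection of $\vartheta$ onto polynomials of degree less than $K$ in each variable. The Legendre expansion shows that this projection has norm at most $K^6$ on $L^\infty$. So $|\tilde\vartheta-\vartheta|\le CK^{-14}$.

Take the $K^3$ product Gauss--Legendre nodes of the cube. Let $\nu_\zeta$ be the Gauss weight times $\tilde\vartheta(\zeta)$. The Gauss weights on $[-1,1]$ are values of the Christoffel function, so they are at least $2/K^2$~\cite{szego}. This gives 2, with $\cZ$ consisting of all these nodes and $\zeta_*$.

The Gauss rule is exact up to degree $2K-1$ in each variable. So on each cube, the masses integrate polynomials of degree less than $K$ exactly as $\vartheta\,d\zeta$ does. Every cube is at distance at least $h$ from $\{0\}\times\mathbb D$. Thus $\zeta\mapsto\nabla_y|(0,y)-\zeta|$ is holomorphic and bounded on a complex ball of radius $h/10$ about the centre of the cube. Taylor expansion bounds the total quadrature error by $C(CK^{-11})^K$. This proves 1.

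Finally, all cubes contain the same number of nodes, have mass at most twice their volume, and are much smaller than their distance from $\{0\}\times\mathbb D$. The function $|x|^{-2}$ is locally integrable in $\R^3$, and the nodes are interior to the cubes. This proves 3. \qed

\subsection{Proof of Proposition \ref{prop:land}}

For $a\ge4$ put $\varphi_a(\gamma(\theta)+\rho N(\theta))=c_a(\theta)$. Fix a small $\rho_0$, so that $(\theta,\rho)$ are analytic coordinates for $|\rho|\le\rho_0$ and the compact set
\[
\mathcal K=\{q:\ y=(q_2,q_3)\text{ has }|\rho|\le\rho_0,\ \ |q_a-\varphi_a(y)|\le\rho_0\text{ for }a\ge4\}
\]
lies in the domain of the valley.

\emph{Approximation on the valley.} Put $c_1^2=1-|q|^2$, $p_b=q_b^2/c_1^2$ and $u_b=1-t_{ib}^2$. On the valley,
\[
z_{01}z_{i1}=c_1^2\Big(1+\sum_{b\ge2}u_bp_b\Big)^{1/2}.
\]
Let $u$ range over $[0,u_0]^{n-1}$, for any $u_0>0$. The closed span of these functions in $C^{10}(\mathcal K)$ contains their $u$-derivatives at $0$. So it contains $c_1^2$ times every polynomial in $p$. Since $q\mapsto p$ is a diffeomorphism, it contains every smooth function.

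Write $\cE=E_0+\eps(P-F)$. We have shown that for any $\eta,u_0>0$ there are a core with $1-t_{ib}^2\le u_0$ and coefficients $\beta_i$ such that, on the valley,
\begin{equation}\label{eq:well}
\Big\|P-\sum_{a\ge4}(q_a-\varphi_a(y))^2\Big\|_{C^{10}(\mathcal K)}\le\eta .
\end{equation}

\emph{Minimizing on the fibres.} Near the valley, use the analytic coordinates $q_b=z_{0b}$ and $\varsigma_{ib}=z_{ib}-t_{ib}q_b$, for $i\ne0$ and $b\ge2$. Then $E_0$ is a positive definite quadratic form in $\varsigma$. For fixed $y$, the critical points of $E_0+\eps P$ solve
\[
\nabla_\varsigma E_0+\eps\nabla_\varsigma P=0,\qquad\partial P/\partial q_a=0\quad(a\ge4).
\]
At $\eps=0$, \eqref{eq:well} gives a nondegenerate solution with $\varsigma=0$ and $q_a=\varphi_a(y)+O(\eta)$ in $C^9$. The implicit constant depends only on the track. The implicit function theorem continues this solution to $Z(y)$, analytic in $(y,\eps)$, with $\varsigma=O(\eps)$.

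The Hessian on the fibre has a positive definite $\varsigma$-block of order $1$, a positive definite $q$-block of order $\eps$, and mixed entries $O(\eps)$. So it is positive definite for small $\eps$. The function
\[
R(y)=P(Z(y))+E_0(Z(y))/\eps
\]
is analytic. For small $\eps$ it satisfies $\|R\|_{C^8}\le C\eta$, with $C$ depending only on the track. When $\eta$, $u_0$ and then $\eps$ are small, every component $\Lambda_i$ is $C^1$-close to $c$. So 2 follows from Lemma~\ref{lem:track}.

\emph{The function $F$.} For small $\rho>0$, $f$ is holomorphic on the complex polydisc of radius $c\rho^2$ about $(\theta,\rho)$, and bounded there by $C\exp(-\tau^{1/3}/2)$. Cauchy's estimates bound its derivatives of order $j$ by
\[
C\,j!\,(C\tau^2)^j\exp(-\tau^{1/3}/2)\le C^{j+1}(j!)^7 .
\]
They tend to $0$ as $\rho\downarrow0$, so $f\in\mathcal G$. Let $\chi\in\mathcal G$ be supported in $\{|\rho|<\rho_0\}$ and equal to $1$ near $\gamma$, and put $F=\chi\cdot(R-\alpha f)$. For small $\eta$ and $\alpha$ we have $\|F\|_{C^8}\le\eta_0$. Statement 1 holds with $\cE_1=E_0+\eps P-\eps R(y)$. \qed

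\subsection{Proof of Proposition \ref{prop:slow}}

We take $\eps$ so small that, near $\Lambda$, the Euclidean Hessian of $\cE$ has norm at most $1.1$ and $|\nabla\cE|\le0.05$. From now on, constants may depend on $\eps$. Write $G$ for the length of the gradient of $\cE$ on $\Sp^J$, and abbreviate $\ell=\ell(s)$ and $w=w(s)$. For large $s$, $\ell$ is smaller than any fixed power of $w$.

\emph{Step 1: the landscape.} Let $U=\cE-\eps\alpha\ell(s)$. Then $U=\cE_1+\eps\alpha U_2$, where
\[
U_2=w(s-\psi)(1-\cos\psi)+\ell(s-\psi+\sin\psi)-\ell(s).
\]
For large $s$ and $|\psi|\le1$ we have
\[
U_2\asymp w\psi^2,\qquad|\partial_\psi U_2|\asymp w|\psi|,\qquad|\partial_sU_2|\le Cw\psi^2 .
\]
For small $\xi$, Proposition~\ref{prop:land} gives
\[
\cE_1\asymp|\xi|^2,\qquad|\partial_\xi\cE_1|\asymp|\xi|,\qquad|\partial_s\cE_1|+|\partial_\psi\cE_1|\le C|\xi|^2 .
\]
The coordinate vector fields have bounded length. The functions $s$ and $\xi$ have bounded gradients, and $\psi$ has gradient $O(s^2)$. Therefore
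\begin{equation}\label{eq:PL}
U\asymp|\xi|^2+w\psi^2,\qquad G^2\ge c\,wU,\qquad G\le C(\sqrt U+\ell).
\end{equation}
Suppose that $U\le\ell^{3/2}$. Then $\xi$ and $\psi$ are $o(1)$, the vector $\partial_s$ has length $|\Lambda'(s)|+o(1)$, and $|\partial_sU|\le CU=o(|\ell'|)$. So in this case
\begin{equation}\label{eq:slope}
G\ge(1-o(1))\,\eps\alpha|\ell'(s)|/|\Lambda'(s)| .
\end{equation}

\emph{Step 2: one layer.} Let $\Delta_k=|z^{k+1}-z^k|$ and $G_k=G(z^k)$, and put
\[
V_k=U(z^k)+\tfrac1{20}\Delta_{k-1}^2,\qquad L_k=\eps\alpha\ell(s_k)+V_k .
\]
We prove by induction that $V_k\le\ell(s_k)^{3/2}$. This holds for $k=0$.

Assume it for $k$. By \eqref{eq:descent} we have $\varrho_iz_i^{k+1}=z_i^k-\nabla_i\cE+r_i^k$, with $\varrho_i\in[0.9,1.1]$. Projecting onto the tangent spaces at $z^k$ gives
\[
G_k\le1.1\Delta_k+|r^k|,\qquad\Delta_k\le2(G_k+|r^k|)\le C\ell^{3/4}.
\]
In particular, $z^{k+1}$ is still in the groove. Taking the inner product with $z_i^{k+1}-z_i^k$ gives
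\[
\langle\nabla_i\cE-r_i^k,\ z_i^{k+1}-z_i^k\rangle=-\tfrac12(1+\varrho_i)|z_i^{k+1}-z_i^k|^2 .
\]
Hence $\cE(z^{k+1})-\cE(z^k)\le-0.4\Delta_k^2+|r^k|\Delta_k$. With \eqref{eq:noise}, this yields
\[
L_{k+1}-L_k\le-0.3\Delta_k^2-0.045\Delta_{k-1}^2+6\ell^4
\le-\tfrac1{30}\big(\Delta_k^2+\Delta_{k-1}^2+G_k^2\big)+7\ell^4 .
\]
By \eqref{eq:slope}, $\ell^4=o(G_k^2)$. So
\begin{equation}\label{eq:drop}
L_k-L_{k+1}\ge\tfrac1{40}\big(\Delta_k^2+\Delta_{k-1}^2+G_k^2\big).
\end{equation}
We have $|\ell(s_{k+1})-\ell(s_k)|\le C\ell\Delta_k$. Then \eqref{eq:PL} and \eqref{eq:drop} give
\[
V_{k+1}\le(1-cw)V_k+C\ell^2\le(1-\tfrac c2w)\,\ell(s_k)^{3/2}\le\ell(s_{k+1})^{3/2}.
\]
The last step uses $|s_{k+1}-s_k|\le C\ell^{3/4}=o(w)$. This completes the induction.

\emph{Step 3: counting layers.} Define $\hat s_k$ by $\eps\alpha\ell(\hat s_k)=L_k$. By Step 2, $\hat s_k=s_k+o(1)$, and $\hat s_k$ increases in steps of size $o(1)$. In particular $s_k$ remains large, as Step 2 requires. Turn $j$ consists of the layers with $\hat s_k\in[2\pi j,2\pi(j+1))$. In this turn, $\eps\alpha|\ell'|=(1+o(1))v_j$.

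By \eqref{eq:slope} and \eqref{eq:drop},
\[
|\Lambda'(\hat s_k)|^2(\hat s_{k+1}-\hat s_k)\ge(1-o(1))\,v_j/40 .
\]
Summing over the turn, the left side is a Riemann sum for $\Theta$. So the turn has at most $(40+o(1))\Theta/v_j\le N_j^*$ layers. The same bound applies to the initial partial turn.

Now consider the $N$ consecutive layers with $\hat s_k\in2\pi j+I_a$. By \eqref{eq:drop}, their step lengths satisfy $\sum\Delta_k^2\le(40+o(1))v_j|I_a|$. They also satisfy $\sum\Delta_k\ge|\Lambda(\theta_a')-\Lambda(\theta_a)|-o(1)$. Cauchy--Schwarz and Proposition~\ref{prop:land} give
\[
N\ge(1-o(1))\frac{\Theta}{160\,n\,v_j}\ge\phi N_j^* .\eqno\qed
\]

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: the weights.} By Lemma~\ref{lem:cloud}, $K^{63}\le m\le CK^{63}$, and the nonzero weights lie between $cK^{-66}$ and $C$. By \eqref{eq:weights} and Definition~\ref{def:core}, every node gives at least a fixed fraction $\mu$ of its total weight to each node of type $0$. This implies connectivity and the contraction of the diameter, and proves statement 1.

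\emph{Step 2: a state space of fixed dimension.} Let $X$ and $Y$ be the features of the core and of the frame. Let $\eps S$ be the contribution of the cloud to their inputs. By \eqref{eq:weights}, $S$ has the form $S^0+\sigma_2S^2+\sigma_3S^3$ on type $0$, and the form $S^0+\sigma_aS^a$ on type $o_a$, with separate vector coefficients for each type. We let $S$ range over the linear space of such fields.

The \emph{state} $\mathbf x=(X,Y,S)$ lies in a Euclidean space that does not depend on $K$. A layer acts on it as
\[
X'=\Pi\big(\W_{\rm core}X+\eps\,\mathcal L_1(X,Y,S)\big),\qquad
Y'=\Pi\big(\kappa\,\mathcal L_2X+S|_{\rm frame}\big),\qquad
S'=\Phi(X,Y).
\]
Here $\W_{\rm core}$ is the core of Definition~\ref{def:core}, and $\mathcal L_1,\mathcal L_2$ are fixed linear maps. These formulas make sense for $\eps=0$ as well.

Let $\mathcal B$ be the manifold of symmetric states with unit core features and $Y_{o_a,\sigma}=\sigma\be_a$. On $\mathcal B$, the input of the cloud node $(\zeta,\sigma)$ is proportional to $\sigma((0,y)-\zeta)$. For $x\ne0$ and all $x'$, whatever unit vector is assigned to $\Pi(0)$,
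\[
|\Pi(x+x')-\Pi(x)-D\Pi(x)x'|\le C|x'|^2/|x|^2 .
\]
Also $\|D\Pi(x)-D\Pi(x')\|\le C|x-x'|/(|x||x'|)$ for $x,x'\neq0$. Now apply parts 2 and 3 of Lemma~\ref{lem:cloud}. They show that $S$ is bounded, that $D\Phi$ is bounded and Lipschitz on $\mathcal B$, and that $\Phi$ has a quadratic Taylor remainder at the points of $\mathcal B$. These bounds depend only on $n$.

We remove rotations as follows. After each layer, rotate all features so that the matrix $2^{-n}\sum_\sigma X_{0,\sigma}\sigma^\top$ becomes symmetric and positive definite. On $\mathcal B$ this matrix is $\operatorname{diag}(z_0)$, which is positive definite near the track. So the rotation is smooth there and trivial on $\mathcal B$. An element $g\in\Gamma$ conjugates the matrix, so the resulting map $\mathcal F_\eps$ commutes with $\Gamma$. Rotating all features does not affect the conclusions of the theorem.

Let $\mathbf b_k\in\mathcal B$ be the nearest point to the state $\mathbf x_k$, and put $d_k=\mathbf x_k-\mathbf b_k$. For large $\kappa$, $\mathcal F_\eps$ maps the relevant part of $\mathcal B$ into $\mathcal B$. Its derivative preserves the sectors. It sends every symmetric perturbation to a tangent vector of $\mathcal B$, because the core outputs are unit vectors and the input of $o_a$ stays parallel to $\be_a$. Therefore the components of $d_k$ in the sectors satisfy
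\begin{equation}\label{eq:dev}
d_{k+1}^T=D\mathcal F_\eps(\mathbf b_k)\,d_k^T+O(|d_k|^2)\quad(T\ne\emptyset),\qquad d_{k+1}^\emptyset=O(|d_k|^2).
\end{equation}
Also $\mathbf b_{k+1}=\mathcal F_\eps(\mathbf b_k)+O(|d_k|)$. Hence, for $k\ge1$, the core $z^k$ of $\mathbf b_k$ satisfies \eqref{eq:descent} with
\begin{equation}\label{eq:res}
|r^k|\le\tfrac1{100}|z^k-z^{k-1}|+e^{-K}+C(|d_k|+|d_{k-1}|).
\end{equation}
Here we used Lemma~\ref{lem:cloud}, and took $\eps$ so small that $\eps\nabla(\Psi_0+F)$ is $\frac1{100}$-Lipschitz.

\emph{Step 3: contraction over a turn.} Consider the fixed point of $\mathcal F_0$ in $\mathcal B$ with core $\Lambda^0(\theta)$. The derivative there is block triangular.

The $X$-block is the Jacobian of Proposition~\ref{prop:core}, with the eigenvalues of the rotations replaced by $0$. The $(Y,S)$-block has zero diagonal blocks. Its off-diagonal blocks have norms $O(1/\kappa)$ and $O(1)$, with constants that depend only on $n$ and the track. We fix $\kappa$ so large that its spectral radius is less than $\delta$.

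Let $\theta$ vary, let the cloud vary subject to parts 2 and 3 of Lemma~\ref{lem:cloud}, and take the closure of the resulting set of matrices. On this compact set the spectral radius is:
\begin{itemize}
\item less than $\lambda_1$ on sector $\{a\}$;
\item less than $\lambda_0$ on sector $\{a\}$ when $\theta\in I_a$;
\item less than some $\lambda\in[\frac12,1)$ on every sector $T$ with $|T|\ge2$.
\end{itemize}
On a compact set of matrices with spectral radius less than $\lambda'$, we have $\|A^M\|\le\frac12\lambda'^M$ for all large $M$, uniformly in $A$. Fix such an $M$ for all three cases. By continuity, a product of $M$ matrices that are all sufficiently close to one member of the set has norm at most $\lambda'^M$.

Choose $\eps$ small and then $j_0$ large. Suppose that Proposition~\ref{prop:slow} applies and that the deviations $d_k$ are small. Then any $M$ consecutive matrices $D\mathcal F_\eps(\mathbf b_k)$, $k\geq1$, are this close to the member with $\theta=s_k$. Split a turn of $N_j$ layers into blocks of length $M$. On sector $\{a\}$, the product over the turn has norm at most
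\[
C\lambda_0^{\phi N_j^*}\lambda_1^{N_j^*}\le C\,2^{-N_j^*}.
\]
On the sectors with $|T|\geq2$ it has norm at most $C\lambda^{N_j}$. Since $\phi N_j^*\le N_j\le N_j^*$, the norm is at most $C\lambda^{\phi N_j^*}$ on every sector $T\ne\emptyset$.

By \eqref{eq:dev} there is a constant $C_1\ge e$, independent of $j_0$, such that $|d_{k+1}|\le C_1|d_k|$ for small $d_k$ and
\begin{equation}\label{eq:turn}
|d_{\rm end}|\le C\lambda^{\phi N_j^*}|d_{\rm start}|+C_1^{3N_j^*}|d_{\rm start}|^2 .
\end{equation}
Here $d_{\rm start}$ and $d_{\rm end}$ are the deviations at the first layers of turns $j$ and $j+1$.

\emph{Step 4: induction over the turns.} Put $L=3\log C_1+\log(1/\lambda)$. Let $j_0\le j\le K^2/40$, and suppose that $|d_{\rm start}|\le e^{-LN_j^*}$ in turn $j$.

For the next $N_j^*$ layers we have $|d_k|\le e^{-N_j^*}$. In this turn $2\sqrt{s_k}\le0.8K$ for large $K$. So $e^{-K}+Ce^{-N_j^*}\le\ell(s_k)^2$ when $j_0$ and $K$ are large, and \eqref{eq:res} implies \eqref{eq:noise}. By Proposition~\ref{prop:slow}, the turn is completed within these layers. Then \eqref{eq:turn} gives
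\[
|d_{\rm end}|\le(C+1)\lambda^{\phi N_j^*}e^{-LN_j^*}\le e^{-LN_{j+1}^*},
\]
because $N_j^*\to\infty$ and $N_{j+1}^*-N_j^*=o(N_j^*)$. The same bounds on $|d_k|$ cover the term $|d_{k-1}|$ in \eqref{eq:res} at the first layer of the next turn.

So the induction continues up to $j=\lfloor K^2/40\rfloor$. This last turn alone has at least
\[
\phi N_j^*\ge e^{K/3}\ge\exp(m^{1/64})
\]
layers, for large $K$.

\emph{Step 5: random initial features.} Let $z^\circ$ be the point $(2\pi j_0-1,0,0)$ of the groove, and let $y^\circ$ be its $y$-coordinate. By Lemma~\ref{lem:cloud},
\[
|\nabla(\Psi_0+F)(y^\circ)|\le150+128+e^{-K}<300 .
\]
So there is $z_*\in\Sp$ with $300\,(z_{*2},z_{*3})=\nabla(\Psi_0+F)(y^\circ)$.

Condition on the event that the nodes $(i,\sigma)$ of the core, $(o_a,\sigma)$ and $(\zeta_*,\sigma)$ start within distance $r_0$ of $\sigma z_i^\circ$, $\sigma\be_a$ and $\sigma z_*$, respectively. This event involves $2^n(J+4)$ nodes, so its probability is a positive constant.

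The contribution of the other cloud nodes to the initial field $S$ has mean zero and second moment at most $C\sum_{\zeta\ne\zeta_*}\nu_\zeta^2\le CK^{-60}$. With probability $1-o(1)$ its length is at most $r_0$. In that case $d_0$ and $z^0-z^\circ$ are $O(r_0)$. By the choice of $z_*$, \eqref{eq:descent} holds for $k=0$ with $r^0=O(r_0)$.

Fix $r_0$ so small, independently of $K$, that $|d_k|\le e^{-LN_{j_0}^*}$ for the first $N^*_{j_0-1}+1$ layers and that $z^0$ and $r^0$ satisfy the hypotheses of Proposition~\ref{prop:slow}. This starts the induction of Step 4. We conclude that $|d_k|\le\bar d:=e^{-N_{j_0}^*}$ for all $k\le\exp(m^{1/64})$.

\emph{Step 6: the features.} At each of these layers, after the rotation, the input of $(\zeta,\sigma)$ is a positive multiple of $\sigma((0,y)-\zeta)+O(\bar d)$. So the next features satisfy
\[
|x_{\zeta,\sigma}+x_{\zeta,-\sigma}|\le C\bar d\,/\,|(0,y)-\zeta| .
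\]
Only boundedly many nodes lie outside the cloud. By part 3 of Lemma~\ref{lem:cloud}, the mean feature has length at most $C\bar d+o(1)$.

Give the node $(\zeta,\sigma)$ the class $-\sigma_1\operatorname{sign}\zeta_1$, and every other node $(i,\sigma)$ the class $\sigma_1$. The two classes have equal size. The sign of the first coordinate gives the right class at every cloud node with $|\zeta_1|>C\bar d$. By Lemma~\ref{lem:cloud}, these nodes are all but a fraction $C\bar d+o(1)$ of the graph. For large $j_0$ and $K$, both bounds are below $1/10$. This proves statement 3, and statement 2 follows. \qed

\end{document}
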